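# Efficient estimation of the poles of a state-space model in the high-dimensional case

Claude

*Autonomous unpublished manuscript*

**Résumé** – On observe $N$ échantillons d'une série gaussienne complexe de dimension $M$, somme d'un signal de dimension fixe et d'un bruit blanc de covariance inconnue, avec $M/N\to c$. Pour un modèle paramétrique régulier, identifiable et irréductible de la dynamique, et pour $c$ inférieur à un seuil explicite $c_*$, nous calculons la matrice d'information qui remplace celle de Whittle. Son inverse est une borne minimax locale, atteinte en maximisant la vraisemblance de l'espace engendré par les lignes de la matrice des données. Si $c\ge c_*$, aucun estimateur n'atteint la vitesse $\sqrt N$ de façon localement uniforme.

**Abstract** – We observe $N$ samples of an $M$-dimensional complex Gaussian time series, the sum of a signal confined to a subspace of fixed dimension $K$ and of a temporally white noise. The subspace and the noise covariance are unknown, and $M/N\to c>0$. The dynamics depend on finitely many parameters, for instance the poles and zeros of a state-space model of known order. For a smooth, identifiable and irreducible model, and for $c$ below an explicit threshold $c_*<1$, we compute the information matrix that replaces Whittle's. The maximizer of the likelihood of the row space of the data is $\sqrt N$-consistent and asymptotically Gaussian, with the inverse of this matrix as covariance. No estimator does better in the local minimax sense. For $c\ge c_*$, no estimator attains the rate $\sqrt N$ locally uniformly. When $K=1$, the likelihood and the information have closed forms.

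## 1 Introduction

Let $y_n=u_n+v_n$, where $u$ has a rational spectrum and $v$ is a white noise with unknown covariance $R$. At lags $k\geq1$, the autocovariances of $y$ have the form $CA^{k-1}D$, where $A$ is the state matrix of a minimal realization. The eigenvalues of $A$ are the poles, and they give the frequencies and dampings of the system. When the dimension $M$ is fixed, their estimation is well understood. The best asymptotic covariance is given by Whittle's formula [15], and subspace algorithms are judged against it [1].

Tieplova, Loubaton and Pastur [13] started the analysis of this identification problem when $M$ is comparable to the sample size $N$. They showed that the empirical autocovariance matrix between past and future no longer vanishes under pure noise, so that the usual justification of subspace algorithms fails. The classical benchmark is lost as well. Indeed, $R$ contains $M^2$ nuisance parameters, a number comparable to the number $MN$ of scalar observations.

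This paper determines how accurately the dynamics can be estimated in this regime. We assume that the data are Gaussian, that the signal subspace has a known fixed dimension, and that the dynamics follow a smooth, identifiable, irreducible parametric model. For $c=\lim M/N$ below a threshold $c_*$, the rate $\sqrt N$ survives, and Whittle's matrix is replaced by a matrix $\mathcal I_c$ that we compute. We give an estimator with asymptotic covariance $\mathcal I_c^{-1}$, whatever $R$ is. The matching lower bound applies to all estimators, and it only uses noise covariances whose eigenvalues stay in a fixed compact subset of $(0,\infty)$, as in [13]. For $c\ge c_*$, the rate $\sqrt N$ cannot be reached locally uniformly.

The closest earlier works concern orders and ranks. The pure noise analysis of [13] is developed in [9]. Li, Wang and Yao [8] count factors from the singular values of the lag-one autocovariance matrix. Tieplova and Loubaton [12] show that past–future canonical correlations estimate the state dimension consistently when the signal is strong enough and $\lim ML/N<1/2$, where $L$ is the number of stacked lags. For independent samples, Dharmawansa, Johnstone and Onatski [3] prove local asymptotic normality of the eigenvalues of a supercritical spiked $F$-matrix. We share their strategy of applying Laplace's method to an invariant likelihood. Here, however, the unknown is a matrix-valued spectral density, and the lower bound is not restricted to invariant procedures. We know of no earlier efficiency bound or efficient estimator for the poles in this regime.

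## 2 Assumptions and notations.

All Gaussian vectors are complex, centred and circular, except for real limit laws. We observe $y_1,\dots,y_N$, where
$$y_n=G_N\begin{pmatrix}x_n\\ w_n\end{pmatrix}.\tag{1}$$
Here $G_N$ is an unknown invertible $M\times M$ matrix, and $x$ is a $K$-dimensional stationary Gaussian series with spectral density $F_\vartheta$. The series $w$ is an independent standard Gaussian white noise. The integer $K$ is fixed and $M/N\to c>0$.

This is the signal plus noise model. If $u_n=H_Ns_n$ with $H_N$ of size $M\times K$ and of full rank, then (1) holds with
$$x_n=(H_N^*R^{-1}H_N)^{-1}H_N^*R^{-1}y_n .$$
This series is $s$ plus a white noise, and it has the same poles as $y$. The family $(F_\vartheta)$ does not depend on $N$, so signal and noise have the same order of magnitude.

We write $\int$ for the mean over $\omega\in[0,2\pi]$. The parameter ranges over a compact set $\Theta\subset\mathbb R^p$. We fix an interior point $\vartheta_0$ and put $F_0=F_{\vartheta_0}$ and $\vartheta_h=\vartheta_0+h/\sqrt N$. After a fixed change of basis in $\mathbb C^K$, we have $\int F_0=I$. The following assumptions hold throughout.

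**A1 (smoothness).** $F_\vartheta(\omega)$ is positive definite, and $C^\infty$ in $(\vartheta,\omega)$ on a neighbourhood of $\Theta$ times the circle.

**A2 (identifiability).** If $TF_\vartheta T^*=F_0$ for a constant matrix $T$, then $\vartheta=\vartheta_0$. If $h\cdot\nabla_\vartheta F_{\vartheta_0}=TF_0+F_0T^*$ for a constant matrix $T$, then $h=0$.

**A3 (irreducibility).** $F_0$ is not constant, and the matrices $F_0(\omega)$ have no common invariant subspace other than $0$ and $\mathbb C^K$.

Since $G_N$ is unknown, A2 is the natural condition even when $M=K$. Assumption A3 says that $x$ is not white and that no change of basis splits it into two independent series. Rationality of $F_\vartheta$ is not needed.

We put $b=1-c$. For positive definite $K\times K$ matrices, let
$$d(P,Q)=\mathrm{Tr}(Q^{-1}P)-\log\det(Q^{-1}P)-K .$$
This function is nonnegative, and near $P=Q$ it is comparable to $\|P-Q\|^2$. A matrix function $\Omega(\omega)$ acts on $K\times N$ matrices by multiplying column $j$ by $\Omega(2\pi j/N)$. These matrices carry the Frobenius inner product.

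An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-\delta N}$, for some $\delta>0$ and all large $N$. A convergence is *exponential* if, for each $\epsilon>0$, the error is at most $\epsilon$ w.o.p.

## 3 The main results.

The threshold is
$$c_*=1-\frac1{\lambda_*},\qquad \lambda_*=\max\Big\{\int\mathrm{Tr}(SF_0SF_0):\ S\ge0,\ \mathrm{Tr}\,S^2=1\Big\}.$$
Taking $S$ proportional to $I$ shows that $0<c_*<1$. For $K\times K$ matrices $S>0$ and $U$, let
$$\kappa(\omega)=I-(I+S^{1/2}F_\vartheta(\omega)S^{1/2})^{-1},\qquad t=\frac1b\int\kappa ,$$
and, when $t<I$,
$$\Phi(\vartheta,S,U)=\int\log\det(I-\kappa)-b\log\det(I-t)+\int\mathrm{Tr}\big[(\kappa-t)UF_0U^*\big].\tag{2}$$

**Proposition 1** *Let $c<c_*$.*

*(i) The equation*
$$\int(F_0^{-1}+S)^{-1}=b\,(bI+S)^{-1}\tag{3}$$
*has a unique positive definite solution $S_0$.*

*(ii) For $\vartheta$ near $\vartheta_0$, the function $\Phi(\vartheta,\cdot,\cdot)$ has a critical point near $(S_0,S_0^{1/2})$, unique up to $U\mapsto e^{i\alpha}U$. The critical value $\psi(\vartheta)$ is smooth, and the matrix*
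$$\mathcal I_c=-\nabla^2\psi(\vartheta_0)$$
*is positive definite.*

*(iii) $\mathcal I_c\to0$ as $c\uparrow c_*$.*

Thus $\mathcal I_c$ is obtained by solving (3) and taking a Schur complement in the Hessian of (2).

We now define the estimator. A preliminary step removes end effects. Let $\ell=\lfloor\sqrt N\rfloor$ and $N'=N-\ell$. For $n\le\ell$, replace $y_n$ by
$$\sin\Big(\frac{\pi n}{2\ell}\Big)y_n+\cos\Big(\frac{\pi n}{2\ell}\Big)y_{n+N'}.\tag{4}$$
Let $Y$ be the $M\times N'$ unitary discrete Fourier transform of the first $N'$ resulting samples, with frequencies $\omega_j=2\pi j/N'$. Let $V$ be its row space, and let $\mathcal V$ be the space of $K\times N'$ matrices $\xi=(\xi_j)$ whose rows lie in $V$. We let $\hat\vartheta_N$ be a measurable maximizer over $\Theta$ of
$$L(\vartheta)=\prod_j\det F_\vartheta(\omega_j)^{-1}\int_{\mathcal V}\det(\xi\xi^*)^{N'-M}\exp\Big(-\sum_j\xi_j^*F_\vartheta(\omega_j)^{-1}\xi_j\Big)\,d\xi .\tag{5}$$
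Its law does not depend on $G_N$.

**Theorem 1** *Assume A1–A3 and $c<c_*$. For every $h\in\mathbb R^p$ and every sequence $(G_N)$, when the parameter is $\vartheta_h$,*
$$\sqrt N(\hat\vartheta_N-\vartheta_h)\to\mathcal N(0,\mathcal I_c^{-1})\quad\text{in distribution.}$$

Let $\mathcal G_N$ be the set of $M\times M$ matrices with singular values in $[\frac12\sqrt{1-c_*},1]$. Writing $F_\vartheta=(F_\vartheta-\epsilon I)+\epsilon I$ shows that these matrices give signal plus noise models in which $R$ and $R^{-1}$ are bounded. A *loss* is a bounded function $\mathrm w\ge0$ whose sublevel sets are closed, convex and symmetric.

**Theorem 2** *Assume A1–A3. Let $a:\Theta\to\mathbb R^k$ be differentiable at $\vartheta_0$, with Jacobian $\dot a$. For any estimators $\hat a_N$ based on $y_1,\dots,y_N$ and any loss $\mathrm w$, put*
$$\mathcal R=\sup_{I\subset\mathbb R^p\ \mathrm{finite}}\ \liminf_N\ \max_{h\in I}\ \sup_{G\in\mathcal G_N}\mathbb E_{\vartheta_h,G}\,\mathrm w\big(\sqrt N(\hat a_N-a(\vartheta_h))\big).$$

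*(i) If $c<c_*$, then $\mathcal R\ge\mathbb E\,\mathrm w\big(\mathcal N(0,\dot a\,\mathcal I_c^{-1}\dot a^T)\big)$.*

*(ii) If $c\ge c_*$ and $\dot a\neq0$, then $\mathcal R=1$ for the loss $\mathrm w(z)=\mathbf 1\{|z|>r\}$, for every $r>0$.*

By Theorem 1, $a(\hat\vartheta_N)$ attains the bound (i) for every continuous loss. If the state matrix depends smoothly on $\vartheta$, each of its simple eigenvalues is differentiable in $\vartheta$. Both theorems therefore apply to simple poles.

For $K=1$ we write $f_\vartheta$ for the spectral density. Then $c_*=1-1/\int f_0^2$. Let $\mu_1,\dots,\mu_M$ be the eigenvalues of $(YY^*)^{-1}Y\,\mathrm{diag}(f_\vartheta(\omega_j)^{-1})\,Y^*$. Up to a constant, the integral in (5) equals
$$\frac{\mathrm h_{N'-M}(\mu_1^{-1},\dots,\mu_M^{-1})}{\mu_1\cdots\mu_M},$$
where $\mathrm h_m$ is the complete homogeneous symmetric polynomial of degree $m$. The information is also explicit.

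**Proposition 2** *Let $K=1$ and $c<c_*$. Let $s>0$ solve (3), and put $\kappa=sf_0/(1+sf_0)$, $t=s/(s+1-c)$ and $\gamma=h\cdot\nabla\log f_{\vartheta_0}$. Then*
$$h^T\mathcal I_ch=\int\kappa^2\gamma^2-\frac{(\int\kappa\gamma)^2}{1-c}+\frac{\big(\int\kappa(\kappa-t)\gamma\big)^2}{(1-c)t^2-\int\kappa^2}.\tag{6}$$
*If $x$ is a first-order autoregression with pole $a\ne0$, then $c_*=2|a|^2/(1+|a|^2)$. In the coordinates $(\log|a|,\arg a)$, the matrix $\mathcal I_c$ is diagonal, with entries*
$$\frac{2|a|^2}{1-|a|^2}-\frac c{1-c}\qquad\text{and}\qquad\frac{2(|a|^2-\tilde c)^2}{(1-c)(1-|a|^2)(|a|^2-\tilde c^2)},\qquad \tilde c=\frac c{2-c}.\tag{7}$$

At $c=0$, both entries reduce to the classical value $2|a|^2/(1-|a|^2)$. At $c_*$, the first vanishes linearly and the second quadratically. The effect of the dimension is therefore not a mere reduction of the sample size. For $|a|^2=c=1/2$, the optimal variance is multiplied by $2$ for the damping and by $7/2$ for the frequency.

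## 4 Preliminary results.

### 4.1 Reduction to independent frequencies

The autocovariances $\Gamma_k$ of $x$ decay faster than any power of $k$, uniformly on $\Theta$. Operation (4) multiplies the data by a window $(\alpha_j)_{j\in\mathbb Z}$ and periodizes them modulo $N'$. This window satisfies $\sum_{j\equiv n}\alpha_j^2=1$ and $\sum_j(\alpha_{j+k}-\alpha_j)^2=O(k^2/\ell)$. Hence $w$ remains exactly white, and the covariance of the new $x$ between times $m$ and $n$ is
$$\sum_{k\equiv m-n}\Gamma_k\Big(1-\frac12\sum_{j\equiv n}(\alpha_{j+k}-\alpha_j)^2\Big).$$
This covariance matrix is within $O(1/\ell)$, in Frobenius norm, of the block circulant matrix with entries $\sum_{k\equiv m-n}\Gamma_k$. The latter is bounded below by A1. By Pinsker's inequality, the two Gaussian laws are within $o(1)$ in total variation, uniformly in $\vartheta$ and $G_N$.

Conversely, the first $N$ samples of the circulant model of length $N+\ell$ are within $o(1)$ of (1), since only lags larger than $\ell$ contribute to the difference of covariances. Bracketing by circulant models is also used in [4].

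It therefore suffices to prove both theorems in the circulant model, whose length we call $N$ again. From now on, $Y=G\binom XW$. The matrix $W$ is standard Gaussian, and $X$ is independent of $W$, with independent columns of covariances $F_\vartheta(2\pi j/N)$. We write $p_\vartheta$ for the density of $X$ and put $\nu=N-M$.

### 4.2 The likelihood of the row space

Given $X$, the space $V$ is uniform among the $M$-dimensional spaces that contain the rows of $X$. Suppose first that $X$ is standard Gaussian. Then $V$ is uniform. Given $V$, the law of $X$ is invariant under the unitary group of $V$, and $XX^*$ is Wishart with $N$ degrees of freedom. These two properties characterize the density proportional to $\det(\xi\xi^*)^\nu e^{-\|\xi\|^2}$ on $\mathcal V$.

Changing the density of $X$ to $p_\vartheta$ now gives two facts. First, $L(\vartheta)$ is the density of $V$, up to a constant. Second, the law of $X$ given $V$ is
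$$\pi_\vartheta(d\xi)\propto\det(\xi\xi^*)^\nu e^{-\langle\xi,F_\vartheta^{-1}\xi\rangle}d\xi,\qquad\xi\in\mathcal V.\tag{8}$$
We write $\pi_0=\pi_{\vartheta_0}$. The integral in (5) is monotone and homogeneous of degree $-KN$ in $F_\vartheta^{-1}$, so
$$|\log L(\vartheta)-\log L(\vartheta')|\le CN|\vartheta-\vartheta'|.\tag{9}$$

### 4.3 The fixed point

Until the last paragraph of Section 7, we assume $c<c_*$.

**Lemma 1** *Equation (3) has a solution $S_0>0$. For any such solution, put $H_0=S_0+bI$, $g_0=(F_0^{-1}+S_0)^{-1}$ and*
$$\mathcal TD=b^{-1}H_0\Big(\int g_0Dg_0\Big)H_0 .$$
*Then $\mathcal TS_0<S_0$. On Hermitian matrices, $\mathcal T$ is self-adjoint for $\langle D,D'\rangle_0=\mathrm{Tr}(H_0^{-1}DH_0^{-1}D')$, with spectrum in $[0,1)$.*

*Proof.* Equation (3) expresses that $S$ is a critical point of
$$\Psi(S)=b\log\det(I+S/b)-\int\log\det(I+SF_0).$$
On the cone $S\geq0$, this function tends to $-\infty$ at infinity. Near zero,
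$$\Psi(S)=\tfrac12\Big(\int\mathrm{Tr}(SF_0SF_0)-b^{-1}\mathrm{Tr}\,S^2\Big)+O(\|S\|^3).$$
Since $\lambda_*>1/b$, the maximum is attained at some $S\ne0$.

Put $\tilde F=S^{1/2}F_0S^{1/2}$. If $Su=0$, the derivative of $\Psi$ in the direction $uu^*$ is
$$\int u^*F_0S^{1/2}(I+\tilde F)^{-1}S^{1/2}F_0u.\tag{10}$$
It must be nonpositive, so $SF_0(\omega)u=0$ for all $\omega$. Thus $\ker S$ is invariant, and A3 gives $S>0$. Hence $S$ solves (3).

For any solution $S_0>0$, we have $\kappa=S_0^{1/2}g_0S_0^{1/2}$ and $t=S_0H_0^{-1}$. Moreover $\tilde F(I-\kappa)=\kappa$, $\int\kappa=bt$ and $\int\tilde F=bt(I-t)^{-1}$. Expanding $\kappa-t=(I-t)-(I-\kappa)$ gives
$$bt^2-\int\kappa^2=\int(\kappa-t)\tilde F(\kappa-t).$$
The right side is positive definite, because $\int(\kappa-t)=-ct$ is invertible. Conjugating by $H_0S_0^{-1/2}$ gives $\mathcal TS_0<S_0$. As $\mathcal T$ preserves positivity, its spectral radius is less than $1$. Finally, the form $\langle D,\mathcal TD'\rangle_0=b^{-1}\int\mathrm{Tr}(Dg_0D'g_0)$ is symmetric and nonnegative. ∎

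We fix one such $S_0$; uniqueness is obtained in Section 6.1. The Hessian of $\Psi$ at $S_0$ is $-b\langle D,(1-\mathcal T)D\rangle_0$, which is negative definite.

Let $\Omega_0=F_0^{-1}-bI=g_0^{-1}-H_0$. For a continuous Hermitian function $\Omega$ near $\Omega_0$, consider the equations
$$g=(\Omega+H)^{-1},\qquad H=b\Big(\int g\Big)^{-1}.\tag{11}$$
At $(\Omega_0,H_0)$, the derivative of $H\mapsto b(\int g)^{-1}$ is $\mathcal T$. So (11) has a unique solution $H$ near $H_0$, smooth in $\Omega$. For a Hermitian function $E$, put
$$\mu(\Omega)=b\log\det H-\int\log\det(\Omega+H),\qquad q_\Omega[E]=\int\mathrm{Tr}\big[(H-HgH)E\big].$$
By (11) and Lemma 1, the expression defining $\mu$ has a nondegenerate local maximum in $H$ at this solution. In particular, the derivative of $\mu$ in a direction $B$ is $-\int\mathrm{Tr}(Bg)$.

### 4.4 Compression to a random subspace

Let $\mathcal V_0\subset\mathcal V$ consist of the matrices whose rows lie in the row space of $W$. When the compression of $\Omega$ to $\mathcal V_0$ is positive definite, let $J_\Omega$ be its inverse, extended by $0$ on $\mathcal V_0^\perp$. For a $K\times K$ matrix $\rho$, the minimizer of $\langle\xi,\Omega\xi\rangle$ on $\rho X+\mathcal V_0$ is then
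$$v_\Omega(\rho)=\rho X-J_\Omega\Omega\rho X .$$

**Lemma 2** *There is $\delta>0$ such that, w.o.p., $\langle\eta,\Omega_0\eta\rangle\ge2\delta\|\eta\|^2$ on $\mathcal V_0$. Let the true parameter be any $\vartheta\in\Theta$. Let $\Omega$ and $B$ be continuous Hermitian functions with $\|\Omega-\Omega_0\|_\infty<\delta$, and put $v=v_\Omega(\rho)$. Then, exponentially and uniformly for bounded $\rho$,*
$$\frac{\mathrm{Tr}(BJ_\Omega)}N\to\int\mathrm{Tr}(Bg),\qquad\frac{\langle v,\Omega v\rangle}N\to q_\Omega[\rho F_\vartheta\rho^*],\qquad\frac{\langle v,Bv\rangle}N\to\partial_sq_{\Omega+sB}[\rho F_\vartheta\rho^*]\Big|_{s=0}.$$

*Proof.* We use the theorem of Collins and Male [2]. Suppose that a family of deterministic matrices converges strongly, meaning that the normalized traces and the norms of all its $*$-polynomials converge. Then this family and a Haar unitary matrix jointly converge strongly, almost surely, and their limits are free. Strong convergence extends to polynomials with matrix coefficients [10].

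The projector on the row space of $W$ is a Haar conjugate of a diagonal projector, whose zeros and ones we may take equidistributed. Thus this projector and the continuous functions of $\omega$ converge strongly to a projection $\Pi$ of trace $c$ and a free copy of the continuous functions on the circle. We work in this reduced free product, with $K\times K$ coefficients and trace $\tau$ normalized by $\tau(I)=K$. Put $\Pi^\circ=\Pi-c$. The next two computations adapt devices of Lehner [7] and Haagerup [5].

*Positivity.* In the free product Hilbert space, let $P$ project on the span of the reduced words that begin with $\Pi^\circ$. Then $PfP=(\int f)P$ for every function $f$ of $\omega$, and $\Pi P\Pi=b\Pi$. For any continuous $g>0$ with mean $m$,
$$0\le(g^{-1}-m^{-1}P)\,g\,(g^{-1}-Pm^{-1})=g^{-1}-m^{-1}P .$$
Hence $\Pi g^{-1}\Pi\ge bm^{-1}\Pi$. Take $g=(\Omega_0+H_0-\epsilon S_0)^{-1}$. This gives
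$$\Pi\Omega_0\Pi\ge\big(\epsilon(S_0-\mathcal TS_0)+O(\epsilon^2)\big)\Pi\ge3\delta\,\Pi$$
for suitable $\epsilon,\delta>0$. By strong convergence, the same bound holds at finite $N$ up to $o(1)$.

*The trace.* Now let $g$ solve (11), with mean $m$, and put $T=c^{-1}(gm^{-1}-I)\Pi^\circ$. Since $\Pi\Pi^\circ=b\Pi$, we have $\Pi\Omega\Pi=c\,\Pi g^{-1}(I-T)$. The inverse $J$ of this compression therefore satisfies
$$J=c^{-1}(c+\Pi^\circ)\sum_{i<j}T^ig+Jg^{-1}T^jg .$$
Multiply by $B$ and apply $\tau$. Both $gm^{-1}-I$ and $\Pi^\circ$ are centred, so by freeness the first term gives exactly $\int\mathrm{Tr}(Bg)$.

Freeness also gives $\tau(T^{j*}T^j)=\mathrm{Tr}\,\mathcal K^j(I)$, where
$$\mathcal KD=\frac bc\int(gm^{-1}-I)^*D(gm^{-1}-I).$$
At $\Omega_0$ we have $\mathcal K=(\mathcal T-b)/c$, so $\mathcal KS_0<S_0$. This inequality persists near $\Omega_0$, and we decrease $\delta$ accordingly. Since $\mathcal K$ preserves positivity, $T^j\to0$ in $L^2(\tau)$. Hence $\tau(BJ)=\int\mathrm{Tr}(Bg)$. Approximating the inverse by polynomials gives the first limit.

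*Exponential bounds.* A $C$-Lipschitz function on the unitary group, for the Frobenius norm, deviates from its median by more than $\epsilon$ with probability at most $C'e^{-N\epsilon^2/C'}$, where $C'$ depends only on $C$ [11]. The least eigenvalue of the compression is such a function. So is $N^{-1}\mathrm{Tr}(BJ_\Omega)$ on the positivity event, from which it can be extended to the whole group. This proves the first assertion and makes the first limit exponential.

Next, $\langle v,\Omega v\rangle=\langle\rho X,(\Omega-\Omega J_\Omega\Omega)\rho X\rangle$. Given $W$, this is a Gaussian quadratic form with a bounded matrix, so it concentrates exponentially at scale $N$. Its mean is given by the first limit, and $\Omega-\Omega g\Omega=H-HgH$. This proves the second limit.

Finally, $\langle v,Bv\rangle$ is the derivative at $s=0$ of the concave function $s\mapsto\min_{\xi\in\rho X+\mathcal V_0}\langle\xi,(\Omega+sB)\xi\rangle$. Difference quotients give the third limit. Uniformity in $\rho$ holds because these expressions are quadratic in $\rho$. ∎

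Integrating the first limit along a segment gives, in probability,
$$-N^{-1}\big(\log\det\Omega|_{\mathcal V_0}-\log\det\Omega_0|_{\mathcal V_0}\big)\to\mu(\Omega)-\mu(\Omega_0),\tag{12}$$
where $\Omega|_{\mathcal V_0}$ is the compression. As limits of convex functions, $\mu(\Omega)$ and $-q_\Omega[\rho F_0\rho^*]$ are convex in $\Omega$.

## 5 The information matrix.

### 5.1 Two expressions for $\Phi$

In (2), we may replace $F_\vartheta$ by any continuous $F$ near $F_0$. For $Z$ near $bI$, take $\Omega=F^{-1}-Z$ in (11), and put
$$S=H-Z,\qquad U=S^{-1/2}H\rho .$$
Then $g=(F^{-1}+S)^{-1}$, so $S$ determines $H$ and $Z$. Thus $(Z,\rho)\mapsto(S,U)$ is a local diffeomorphism. It sends $(bI,\rho_0)$ to $(S_0,S_0^{1/2})$, where $\rho_0=H_0^{-1}S_0$. We call this point, with $F=F_0$, the *base point*.

We have $\kappa=S^{1/2}gS^{1/2}$ and $t=S^{1/2}H^{-1}S^{1/2}$. Hence
$$\Phi=-\int\log\det F-b\log\det Z+\mu(\Omega)-q_\Omega[\rho F_0\rho^*].\tag{13}$$
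In particular, the Hessian of $\Phi$ in $Z$ is positive definite. Expanding $d$ and using $\int\kappa=bt$ and $\int F_0=I$ gives a second expression:
$$\Phi=\Psi(U^*U)+b\,d\Big(I+\frac{UU^*}b,(I-t)^{-1}\Big)-\int d\big(I+UF_0U^*,\,I+S^{1/2}FS^{1/2}\big).\tag{14}$$

At the base point both divergences vanish and $\Psi$ is stationary. So $\Phi$ is stationary there in all its variables, including $F$. Put $\dot q_B[E]=\partial_sq_{\Omega_0+sB}[E]|_{s=0}$. Differentiating (13) with respect to $F^{-1}$ gives
$$\int\mathrm{Tr}\big(B(F_0-g_0)\big)=\dot q_B[\rho_0F_0\rho_0^*].\tag{15}$$

### 5.2 Proof of Proposition 1 (ii)

Let $\varphi(\vartheta,\rho)$ be the local minimum of (13) in $Z$, with $F=F_\vartheta$. It is smooth, stationary at $(\vartheta_0,\rho_0)$, and invariant under $\rho\mapsto e^{i\alpha}\rho$. We show that its Hessian is negative, except in the direction of this invariance.

The middle term of (14) vanishes exactly when
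$$\rho\rho^*=b\,(Z^{-1}-2H^{-1}+H^{-1}ZH^{-1}).\tag{16}$$
At the base point, a variation $D$ of $S$ changes $H$ by $\mathcal TD$ and $Z$ by $-(1-\mathcal T)D$. Work in an eigenbasis of $t$, whose eigenvalues $t_i$ lie in $(0,1)$. The right side of (16) then changes by $b^{-1}$ times the matrix with entries
$$\big(1-(1-t_i)(1-t_j)\big)\big((1-\mathcal T)D\big)_{ij}+(t_i+t_j)(1-t_i)(1-t_j)(\mathcal TD)_{ij}.$$
Suppose that this matrix is zero. Each entry of $(1-\mathcal T)D$ is then a negative multiple of the corresponding entry of $\mathcal TD$. The form $\langle\cdot,\cdot\rangle_0$ is diagonal in this basis, and $\langle\mathcal TD,(1-\mathcal T)D\rangle_0\ge0$ by Lemma 1. Hence $\mathcal TD=0$, and then $D=0$.

By the implicit function theorem, (16) has a smooth local solution $S(\vartheta,\rho)$. With this choice,
$$\varphi(\vartheta,\rho)\le\Psi(U^*U)-\int d\big(I+UF_0U^*,I+S^{1/2}F_\vartheta S^{1/2}\big),$$
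with equality at the base point. Thus the Hessian of $\varphi$ is nonpositive.

Suppose that it vanishes in a direction $(h,\dot\rho)$. Then $U^*U$ and $UF_0U^*-S^{1/2}F_\vartheta S^{1/2}$ have zero derivative in that direction. If $T$ is the derivative of $S^{-1/2}U$, the second condition reads
$$h\cdot\nabla F_{\vartheta_0}=TF_0+F_0T^* .$$
By A2, $h=0$. Integrating over $\omega$ gives $T^*=-T$, so $T$ commutes with every $F_0(\omega)$. By A3, $T=i\alpha I$ with $\alpha$ real. The first condition now gives $\dot S=0$, and therefore $\dot\rho=i\alpha\rho_0$.

The Hessian of $\varphi$ is thus negative definite when $\rho$ is restricted to the slice $\mathrm{Im}\,\mathrm{Tr}\,\rho=0$. Statement (ii) follows, with $\psi(\vartheta)=\max_\rho\varphi(\vartheta,\rho)$, the maximum being local. ∎

### 5.3 Proof of Proposition 1 (iii)

In (13), fix $\rho=\rho_0$. Replace $H$ by $Z+S_0$ in $\mu$, and replace the convex term $-q_\Omega$ by its tangent. Both operations decrease $\Phi$ and keep its value at the base point. Up to an affine function of $(F^{-1},Z)$, the result is
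$$\int\log\det F^{-1}-\int\log\det(F^{-1}+S_0)+b\log\det(Z+S_0)-b\log\det Z.$$
Its Hessian in $Z$ is nonnegative at $Z=bI$. With $B=h\cdot\nabla(F_\vartheta^{-1})$ at $\vartheta_0$, we deduce
$$h^T\mathcal I_ch\le\int\mathrm{Tr}(F_0BF_0B-g_0Bg_0B).$$

It remains to show that the maximizer $S_0$ of $\Psi$ tends to $0$ as $c\uparrow c_*$. It stays bounded, since $\Psi\to-\infty$ uniformly for $c$ near $c_*$. A limit point $S\geq0$ solves (3) with $b=1/\lambda_*$. By (10) and A3, either $S=0$ or $S>0$.

Suppose that $S>0$, and put $g=(F_0^{-1}+S)^{-1}$ and $m=\int g$. Then
$$0\le\int(F_0-m^{-1}g)\,g^{-1}(F_0-gm^{-1})=\int F_0SF_0-\lambda_*S.$$
The trace of the right side against $S$ is nonpositive, by definition of $\lambda_*$. So the integrand vanishes, which means $SF_0=\lambda_*S$. Integrating gives $\lambda_*=1$, a contradiction. ∎

### 5.4 Proof of Proposition 2

For $K=1$, the number $|U|^2$ in (2) is a Lagrange multiplier for the constraint $\int(\kappa-t)f_0=0$, which is linear in $\kappa$. Differentiate along the critical points, and put
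$$u=\frac{\dot\kappa}{1-\kappa}=\kappa\Big(\gamma+\frac{\dot s}{s}\Big).$$
Since $\Phi$ is stationary in $\kappa$ at the base point,
$$h^T\mathcal I_ch=\int u^2-\frac{b\,\dot t^2}{(1-t)^2},\qquad\int u=\frac{b\,\dot t}{1-t}.$$
Also $b\dot t=\int(1-\kappa)u$, so $\int(\kappa-t)u=0$.

Define $\mathcal B(u,u')=\int uu'-b^{-1}\int u\int u'$. We have shown that $h^T\mathcal I_ch=\mathcal B(u,u)$ and $\mathcal B(u,\kappa)=0$. Eliminating $\dot s$ gives (6).

For the autoregression, take $a>0$ by a shift of frequency. We have $\int f_0^2=(1+a^2)/(1-a^2)$, and (3) reads $1+2s\int f_0^2+s^2=(1+s/b)^2$. For any $a$ and $s$ there is $\beta\in(0,a)$ such that
$$1+sf=\frac a\beta\,\frac{|1-\beta e^{-i\omega}|^2}{|1-ae^{-i\omega}|^2},$$
and solving (3) gives $\beta=\tilde c/a$.

Now $u$ is the derivative of $\log(1+sf)$. Put $e(z)=2z^2/(1-z^2)-c/b$. When $a$ and $s$ vary, Parseval's identity gives
$$\mathcal B(u,u)=e(a)(\dot a/a)^2+e(\beta)(\dot\beta/\beta)^2 .$$
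The condition $\mathcal B(u,\kappa)=0$ forces $\dot\beta=0$, which gives the first entry of (7). For a shift of frequency, $u$ is odd and
$$\mathcal B(u,u)=2\sum_{k\ge1}(a^k-\beta^k)^2,$$
which is the second entry. The cross term vanishes by parity. ∎

## 6 Proof of Theorem 1.

Every $\xi\in\mathcal V$ belongs to $\rho X+\mathcal V_0$ for a unique matrix $\rho=\rho(\xi)$. Projecting the rows orthogonally to those of $W$ shows that, w.o.p., $\|\rho(\xi)\|\le C\|\xi\|/\sqrt N$ for all $\xi$. We write $J=J_{\Omega_0}$ and $v=v_{\Omega_0}$, so that
$$\xi=v(\rho(\xi))+\eta,\qquad\eta=J\Omega_0\xi .$$
Section 5 only describes $\Phi$ near the base point. We must first show that this neighbourhood carries the integral (5).

### 6.1 Localization

**Lemma 3** *Let $\vartheta\in\Theta$, and let $\mathcal U$ be an open set containing $\{\rho:\rho F_\vartheta\rho^*=\rho_0F_0\rho_0^*\}$. There are deterministic sets $\mathcal X_N$ and $\delta>0$ with the following properties. Under $\vartheta_0$, $X\in\mathcal X_N$ w.o.p. Under $\vartheta$, w.o.p.,*
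$$\pi_0\big(\xi\in\mathcal X_N,\ \rho(\xi)\notin\mathcal U\big)\le e^{-\delta N}.$$

*Proof. Step 1.* Let $T$ be a linear map of $\mathcal V$ with $\|T\|\le C$, possibly depending on $(X,W)$. Suppose that $\|\xi\xi^*/N-I\|\le\epsilon\le1/2$. Under the map $\xi\mapsto\xi+sT\xi$, the logarithm of the density (8), Jacobian included, increases by
$$2s\,\mathrm{Re}\big(\mathrm{Tr}\,T-\langle T\xi,\Omega_0\xi\rangle\big)+O\big(Ns^2+N|s|(\epsilon+o(1))\big).$$
The image of any set has mass at most one. Fix $\epsilon'>0$, take $s$ small of either sign, and take $\epsilon$ small compared with $\epsilon'$. It follows that these $\xi$ satisfy
$$\big|\mathrm{Re}\big(\mathrm{Tr}\,T-\langle T\xi,\Omega_0\xi\rangle\big)\big|\le\epsilon'N,\tag{17}$$
outside a set of exponentially small $\pi_0$-mass.

Take $T=JB(2-J\Omega_0)$. It maps $\mathcal V$ into $\mathcal V_0$ and equals $JB$ on $\mathcal V_0$, so its trace is $\mathrm{Tr}(BJ)$. Inequality (17) becomes
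$$\big|\langle\xi,B\xi\rangle-\langle v(\rho),Bv(\rho)\rangle-\mathrm{Tr}(BJ)\big|\le\epsilon'N,\qquad\rho=\rho(\xi).\tag{18}$$

*Step 2.* If $\dot q_B[E]=0$ for all $B$, then $E=0$. Indeed, every $g$ near $g_0$ arises in (11), from $\Omega=g^{-1}-b(\int g)^{-1}$. Variations of $g$ with mean zero leave $H$ fixed, and they show that $E$ is constant. For constant $E$ we have $q_\Omega[E]=c\,\mathrm{Tr}(HE)$. Since $H$ can vary in any direction, $E=0$.

*Step 3.* Let $C$ bound $\|\rho(\xi)\|$, w.o.p., whenever $\|\xi\xi^*/N-I\|\le1/2$. By Step 2 and compactness, there are $B_1,\dots,B_k$ and $\epsilon'>0$ such that
$$\max_i\big|\dot q_{B_i}[\rho F_\vartheta\rho^*-\rho_0F_0\rho_0^*]\big|>4\epsilon'\qquad\text{for }\rho\notin\mathcal U,\ \|\rho\|\le C.\tag{19}$$
Take $\epsilon\le\epsilon'$ as in Step 1, and define $\mathcal X_N$ by
$$\|\xi\xi^*/N-I\|\le\epsilon,\qquad\Big|N^{-1}\langle\xi,B_i\xi\rangle-\int\mathrm{Tr}(B_iF_0)\Big|\le\epsilon\quad(i\le k).$$
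Under $\vartheta_0$, $X\in\mathcal X_N$ w.o.p. Under $\vartheta$, suppose that $\xi\in\mathcal X_N$ satisfies (18) for all the $B_i$. By Lemma 2 and (15), the left side of (19) is then at most $4\epsilon'$, w.o.p. Hence $\rho(\xi)\in\mathcal U$. ∎

Apply the lemma with $\vartheta=\vartheta_0$. If $\rho F_0\rho^*=\rho_0F_0\rho_0^*$, then $\rho_0^{-1}\rho$ is unitary, by integration, and it commutes with $F_0$. By A3, $\rho=e^{i\alpha}\rho_0$. By (8), $\mathbb E\,\pi_0(\mathcal X_N^c)=\mathbb P(X\notin\mathcal X_N)$; this is the Nishimori identity of statistical physics. Markov's inequality now shows that, for every neighbourhood $\mathcal U$ of the circle $\{e^{i\alpha}\rho_0\}$, there is $\delta>0$ such that
$$\pi_0(\rho(\xi)\notin\mathcal U)\le e^{-\delta N}\quad\text{w.o.p. under }\vartheta_0.\tag{20}$$
Neither $\pi_0$ nor $\rho(\xi)$ depends on the chosen solution $S_0$. Distinct solutions would give disjoint circles, contradicting (20). This completes the proof of Proposition 1 (i).

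We record one more consequence, for Section 7. Let $B$ be the map $\eta\mapsto\eta X^*X/N$, which has rank at most $K^2$. Applying (17) to $T=JBJ\Omega_0$ gives $\eta X^*/N\to0$ in probability. Hence, under $\vartheta_0$, if $\xi$ is drawn from $\pi_0$ independently of $(X,W)$ given $V$,
$$\frac{\xi\xi^*}N\to I,\qquad\min_\alpha\frac{\|\xi X^*-e^{i\alpha}v(\rho_0)X^*\|}N\to0\qquad\text{in probability.}\tag{21}$$

### 6.2 Consistency

Let $\vartheta\ne\vartheta_0$. By A2, Lemma 3 applies with $\mathcal U=\varnothing$. The event $\mathcal E=\{\pi_0(\mathcal X_N)\ge1/2\}$ depends only on $V$. Its probability tends to one under $\vartheta_0$, and
$$\mathbb E_{\vartheta_0}\big[\mathbf 1_{\mathcal E}\,L(\vartheta)/L(\vartheta_0)\big]=\mathbb P_\vartheta(\mathcal E)\le e^{-\delta N}.$$
So $L(\vartheta)/L(\vartheta_0)\le e^{-\delta N/2}$ with probability tending to one. By (9), the ratio is then less than one on a fixed neighbourhood of $\vartheta$. Compactness of $\Theta$ gives $\hat\vartheta_N\to\vartheta_0$ in probability.

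### 6.3 Laplace's method

We work under $\vartheta_0$. Let $\delta_N\to0$, and consider $|\vartheta-\vartheta_0|\le\delta_N$. Let $\mathcal U$ be a small tube around the circle $\{e^{i\alpha}\rho_0\}$.

By the homogeneity used for (9), the ratio of the integrands of $L(\vartheta)$ and $L(\vartheta_0)$ has second moment $e^{o(N)}$ under $\pi_0$. The Cauchy–Schwarz inequality and (20) show that $\{\rho\notin\mathcal U\}$ contributes an exponentially small amount to $L(\vartheta)/L(\vartheta_0)$. By (9), this ratio is at least $e^{-o(N)}$. We may therefore restrict (5) to $\rho\in\mathcal U$.

For any $Z>0$, up to a constant factor,
$$\det(\xi\xi^*)^\nu=\det Z^{-\nu}\exp\big(\langle\xi,Z\xi\rangle-\nu\,d(\xi\xi^*/\nu,Z^{-1})\big).$$
Put $\Omega=F_\vartheta^{-1}-Z$. Up to a factor independent of $(\vartheta,\rho,Z)$, the contribution of $\rho X+\mathcal V_0$ to (5) is $e^{N\Phi_N}e_N$, where
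$$N\Phi_N=-\sum_j\log\det F_\vartheta(\omega_j)-\nu\log\det Z-\log\frac{\det\Omega|_{\mathcal V_0}}{\det\Omega_0|_{\mathcal V_0}}-\langle v_\Omega(\rho),\Omega v_\Omega(\rho)\rangle,$$
$$e_N=\mathbb E_\zeta\exp\big(-\nu\,d(\xi\xi^*/\nu,Z^{-1})\big),\qquad\xi=v_\Omega(\rho)+J_\Omega^{1/2}\zeta .$$
Here $\zeta$ is an auxiliary standard Gaussian matrix.

By Lemma 2, (12) and (13), $\Phi_N$ converges pointwise in probability to $\Phi$ plus a constant. On a fixed neighbourhood of the base point, its derivatives of each order are bounded w.o.p. Hence the convergence holds in $C^3$.

For $(\vartheta,\rho)$ in a smaller neighbourhood, choose $Z=Z_N(\vartheta,\rho)$ to be the interior minimizer of $\Phi_N$. It is Lipschitz in $(\vartheta,\rho)$, uniformly in $N$. The minimum $\varphi_N(\vartheta,\rho)$ converges to $\varphi$ plus a constant, in $C^2$.

Stationarity in $Z$ means that $\mathbb E_\zeta\,\xi\xi^*=\nu Z^{-1}$. Thus
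$$\Xi=(\xi\xi^*-\nu Z^{-1})/\sqrt N$$
is a centred polynomial of degree two in $\zeta$. It is bounded in $L^2$. It is also Lipschitz in $L^2$ as a function of $v_\Omega(\rho)/\sqrt N$ and of $J_\Omega^{1/2}$, the latter in operator norm. Hence it is Lipschitz in $(\vartheta,\rho)$. Moreover,
$$\nu\,d(\xi\xi^*/\nu,Z^{-1})\to\frac{\mathrm{Tr}(Z\Xi Z\Xi)}{2b}$$
uniformly for bounded $\Xi$. So $e_N$ lies between a positive constant and $1$, and it is asymptotically equicontinuous in $(\vartheta,\rho)$.

Now integrate out the phase of $\rho$, and apply Laplace's method on the slice $\mathrm{Im}\,\mathrm{Tr}\,\rho=0$. There $\varphi_N$ is uniformly strictly concave, by Section 5.2. The prefactors at $\vartheta$ and $\vartheta_0$ have a ratio tending to one. With $\psi_N=\max_\rho\varphi_N$, we obtain, uniformly for $|\vartheta-\vartheta_0|\le\delta_N$,
$$\log\frac{L(\vartheta)}{L(\vartheta_0)}=N\big(\psi_N(\vartheta)-\psi_N(\vartheta_0)\big)+o_P(1),\qquad\nabla^2\psi_N(\vartheta)=-\mathcal I_c+o_P(1).\tag{22}$$

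### 6.4 Asymptotic normality

Put $\Delta_N=\sqrt N\,\nabla\psi_N(\vartheta_0)$ and $L_h=L(\vartheta_h)/L(\vartheta_0)$. By (22), uniformly for bounded $h$,
$$\log L_h=h^T\Delta_N-\tfrac12h^T\mathcal I_ch+o_P(1).\tag{23}$$
The law of $\Delta_N$ follows from an argument of Le Cam [6]. We have $L_h=\mathbb E[\Lambda_h\mid V]$, where $\Lambda_h=p_{\vartheta_h}(X)/p_{\vartheta_0}(X)$. This last ratio is bounded in $L^4$ for large $N$, since it is a product of $N$ independent factors with fourth moments $1+O(1/N)$.

So the $L_h$ are uniformly integrable, with mean one. Applying (23) to plus and minus each basis vector shows that $\Delta_N$ is tight. Any limit $\Delta$ satisfies $\mathbb E\,e^{h^T\Delta}=e^{h^T\mathcal I_ch/2}$ for all $h$. Hence $\Delta_N\to\mathcal N(0,\mathcal I_c)$.

By consistency, (22) applies at $\hat\vartheta_N$ if $\delta_N$ decreases slowly enough. Comparing $L(\hat\vartheta_N)$ with $L(\vartheta_0+\mathcal I_c^{-1}\Delta_N/\sqrt N)$ gives
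$$\sqrt N(\hat\vartheta_N-\vartheta_0)=\mathcal I_c^{-1}\Delta_N+o_P(1).$$
This is Theorem 1 for $h=0$. The general case follows from (23) and Le Cam's third lemma. ∎

## 7 Proof of Theorem 2.

Expansion (23) only concerns procedures based on $V$. To reach all estimators, we build a prior on $G$ under which the rest of the data carries no further local information.

Let $\mathsf q$ be a random $K\times M$ matrix, uniformly distributed given $Q=\mathsf q\mathsf q^*$. Define $G$ by $G^{-1}=\binom{\mathsf q}{\mathsf q_\perp}$, where the rows of $\mathsf q_\perp$ are orthonormal and orthogonal to those of $\mathsf q$. Then $X=\mathsf qY$.

For the moment, allow $Q$ to depend on $X$, with density $k(Q\mid X)$ relative to the invariant measure $\det Q^{-K}dQ$. A change of variables shows that $(\mathsf q,Y)$ has density proportional to
$$k(Q\mid X)\,\det Q^{\nu}\,e^{\mathrm{Tr}(Q^{-1}XX^*)}\,p_\vartheta(X)\,e^{-\|Y\|^2}.$$

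**Step 1: a model in which $V$ is sufficient.** Take
$$k(Q\mid X)\propto\det(Q^{-1}XX^*)^\nu e^{-\mathrm{Tr}(Q^{-1}XX^*)} .$$
This is an inverse Wishart law, and its normalizing constant does not depend on $X$. Call the resulting law $\mathbb P^\circ_\vartheta$. The joint density becomes $\det(XX^*)^\nu p_\vartheta(X)e^{-\|Y\|^2}$. For fixed $Y$, we have $d\mathsf q=\det(YY^*)^{-K}dX$ on $\mathcal V$.

Therefore $X$ and $Y$ are independent given $V$. The restriction of $Y^*Y$ to $V$ is standard Wishart with $N-K$ degrees of freedom.

For $\xi\in\mathcal V$, with $(Y^*Y)^+$ the pseudo-inverse, define
$$\chi(\xi)=\sqrt N\,\xi\big((Y^*Y)^+-\nu^{-1}I\big)\xi^* ,$$
so that $\chi(X)=\sqrt N(Q-XX^*/\nu)$. For a unit row vector $e\in V$, the variable $1/(e(Y^*Y)^+e^*)$ is Gamma with shape $\nu-K+1$. So $e(Y^*Y)^+e^*-\nu^{-1}$ is $O(N^{-3/2})$ in $L^2$. Decomposing into rank-one matrices gives, conditionally on $V$ and for $\|\xi\|,\|\xi'\|=O(\sqrt N)$,
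$$\|\chi(\xi)-\chi(\xi')\|_{L^2}\le C\,\|\xi-\xi'\|/\sqrt N.\tag{24}$$

**Step 2: decorrelation.** Let $u$ be a bounded Lipschitz function on Hermitian matrices. We claim that, under $\mathbb P^\circ_{\vartheta_0}$,
$$\mathbb E^\circ\big[(\Lambda_h(X)-L_h)\,u(\chi(X))\mid Y\big]\to0\quad\text{in }L^2.\tag{25}$$
Let $\xi$ be as in (21). The second moment of the left side equals
$$\mathbb E\big[(\Lambda_h(X)-L_h)(\Lambda_h(\xi)-L_h)\,C_N(X,\xi)\big],$$
where $C_N(X,\xi)$ is the mean of $u(\chi(X))u(\chi(\xi))$ over $Y$ given $V$.

By unitary invariance, $C_N$ depends only on the Gram matrix of the rows of $X/\sqrt N$ and $\xi/\sqrt N$. It is unchanged by $\xi\mapsto e^{i\alpha}\xi$. By (24), it is uniformly continuous on bounded sets of Gram matrices, uniformly in $N$. By (21), it follows that
$$C_N(X,\xi)=\mathbb E[C_N\mid X,W]+o_P(1).$$
The first term contributes zero, because $\mathbb E[\Lambda_h(\xi)\mid X,W]=L_h$. The remainder is negligible, because $C_N$ is bounded and $\Lambda_h$ is bounded in $L^4$. This proves (25).

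**Step 3: removing the dependence of $Q$ on $X$.** Let $\Sigma$ be an independent random Hermitian matrix with a smooth compactly supported density. For $r>0$, consider two further laws:
$$\tilde{\mathbb P}_\vartheta:\ Q=\frac{XX^*}\nu+\frac{r\Sigma}{\sqrt N},\qquad\qquad\bar{\mathbb P}_\vartheta:\ Q=\frac N\nu I+\frac{r\Sigma}{\sqrt N}.$$
In the first, we set $Q=I$ on the negligible event where the formula is not positive definite.

For $\vartheta=\vartheta_h$, the conditional density of $\chi(X)$ given $X$ under $\mathbb P^\circ_\vartheta$ converges locally uniformly, in probability, to a fixed nondegenerate Gaussian density. This is read from the formula for $k$, since $XX^*/N\to I$. Therefore
$$d\tilde{\mathbb P}_{\vartheta_h}/d\mathbb P^\circ_{\vartheta_h}=u(\chi(X))+o_{L^1}(1),$$
where $u$ is the density of $r\Sigma$ divided by that Gaussian density. This function is smooth, has compact support, and does not depend on $h$. By (25), the laws of $Y$ satisfy
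$$\|\tilde{\mathbb P}^Y_{\vartheta_h}-L_h\tilde{\mathbb P}^Y_{\vartheta_0}\|_{TV}\to0.$$

On the other hand, $\mathbb E_{\vartheta_h}\|XX^*-NI\|=O(\sqrt N)$, and the density of $\Sigma$ is smooth. Hence
$$\|\bar{\mathbb P}_{\vartheta_h}-\tilde{\mathbb P}_{\vartheta_h}\|_{TV}\le C_h/r+o(1).$$
The law of $V$ is the same in all these models, and $L_h$ is bounded in $L^2$. A diagonal argument gives a sequence $r=r_N\to\infty$, with $r_N=o(\sqrt N)$, such that
$$\|\bar{\mathbb P}^Y_{\vartheta_h}-L_h\bar{\mathbb P}^Y_{\vartheta_0}\|_{TV}\to0.\tag{26}$$
This holds first for rational $h$, and then for all $h$ by equicontinuity of $h\mapsto\Lambda_h$ in $L^1$.

**Step 4: the bound.** Under $\bar{\mathbb P}$, the matrix $G$ is independent of $(X,W)$. Its singular values are equal to $1$ or tend uniformly to $\sqrt b$. So $\bar{\mathbb P}^Y_\vartheta$ is a mixture of our model over $G\in\mathcal G_N$, for large $N$.

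By (23) and (26), these mixtures are locally asymptotically normal with information $\mathcal I_c$. The Hájek–Le Cam theorem [14, Theorem 3.11.5] states that, in such experiments, the local minimax risk over finite sets of $h$ is at least $\mathbb E\,\mathrm w(\mathcal N(0,\dot a\,\mathcal I_c^{-1}\dot a^T))$. The supremum over $G$ dominates the risk under the mixture. This proves (i).

For (ii), let $c\ge c_*$ and take any $c'\in(0,c_*)$. Data of dimension $\lfloor c'N\rfloor$ can be completed to dimension $M$ by appending independent standard white coordinates. This replaces $G$ by $G\oplus I\in\mathcal G_N$. So the bound (i) holds with $\mathcal I_{c'}$. Letting $c'\uparrow c_*$ and using Proposition 1 (iii) proves (ii). ∎

## 8 Conclusion

For Gaussian data and a smooth, identifiable, irreducible model with a signal subspace of fixed dimension, the dynamics can be estimated locally uniformly at rate $\sqrt N$ exactly when $c<c_*$. In that range the optimal asymptotic covariance is $\mathcal I_c^{-1}$, and the likelihood of the row space attains it without any knowledge of the noise covariance. This gives a benchmark for the subspace algorithms that motivated [13].

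We have assumed that $K$ and the order of the model are known, and we have not estimated the signal subspace. Reducible models are not covered. For $K=1$, evaluating the criterion amounts to an $M\times M$ eigenvalue problem. For $K>1$, we make no claim about the cost of computing (5).
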